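\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{pf}{Proof}
\newcommand{\bD}{\mathbf D}

\begin{document}
\begin{frontmatter}

\title{Adaptive Fourier Decomposition: Almost Everywhere Convergence and the $n$-Best Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive Fourier decomposition (AFD) expands a signal of the Hardy space $H^2$ in a Takenaka--Malmquist system whose parameters are selected one at a time by maximal energy. We prove that the AFD series of every $f\in H^2$ converges almost everywhere on the unit circle, and that its maximal partial sum has $L^2$ norm at most $C\|f\|$. We also prove that AFD attains every algebraic rate attained by $n$-Best rational approximation. In particular its error is $O(n^{-\sigma})$ in the Hardy--Sobolev space of any order $\sigma>0$, and it converges geometrically for rational functions. The underlying error bound is sharp up to absolute constants in the error, the degree and the number of steps. The orthogonal greedy algorithm with the same dictionary behaves differently: for every function holomorphic on the closed disc, it either stops or has error greater than $n^{-4}$ for all large $n$.
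\end{abstract}

\begin{keyword}
adaptive Fourier decomposition \sep almost everywhere convergence \sep $n$-Best approximation \sep Takenaka--Malmquist system \sep orthogonal greedy algorithm
\end{keyword}
\end{frontmatter}

\section{Introduction}

A matching pursuit algorithm replaces an optimization over $n$ dictionary elements by $n$ optimizations over one element. For the Szeg\"o dictionary the main examples are the greedy algorithm (GA), the orthogonal greedy algorithm (OGA) \cite{DT}, and the adaptive Fourier decomposition (AFD) of Qian and Wang \cite{QW}. In the Hardy space AFD coincides with its pre-orthogonal version POAFD. Lin and Qian \cite{LQ} arranged these methods in the order
\[ n\text{-Best}\ \ge\ \text{POAFD}\ \ge\ \text{OGA}\ \ge\ \text{GA}. \]
Their criterion compares two iterative methods at the first step where they differ, and they caution that it does not control the later steps. The present paper studies the whole expansion.

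Let $H^2$ be the Hardy space of the unit disc $\bD$, and let $\|\cdot\|$ be the normalized $L^2(\partial\bD)$ norm. Put
\[ k_a(z)=\frac1{1-\bar az},\qquad e_a=\sqrt{1-|a|^2}\,k_a,\qquad \tau_a(z)=\frac{z-a}{1-\bar az}, \]
\[ \|g\|_*=\max_{a\in\bD}|\langle g,e_a\rangle|=\max_{a\in\bD}\sqrt{1-|a|^2}\,|g(a)|. \]
Starting from $f_1=f$, AFD selects $a_k\in\bD$ and forms the \emph{reduced remainders} by
\begin{equation}\label{afd}
c_k=\langle f_k,e_{a_k}\rangle,\qquad |c_k|=\|f_k\|_*,\qquad f_{k+1}=\frac{f_k-c_ke_{a_k}}{\tau_{a_k}}.
\end{equation}
Write $\phi_m=\tau_{a_1}\cdots\tau_{a_m}$ and $\phi_0=1$. The functions $B_k=\phi_{k-1}e_{a_k}$ form an orthonormal Takenaka--Malmquist (TM) system, and
\[ f=S_m+\phi_mf_{m+1},\qquad S_m=\sum_{k=1}^mc_kB_k. \]
We set $A_m(f)=\|f-S_m\|$. All our results hold for every choice of the maximizers in (\ref{afd}).

The $n$-Best error $\rho_n(f)$ is the distance from $f$ to the rational functions $p/q$ with $\deg p<n$, $\deg q\le n$ and $q\ne0$ on $\overline{\bD}$. Thus $\rho_0(f)=\|f\|$ and $\rho_m(f)\le A_m(f)$. Two questions arise.

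\medskip
\noindent{\bf The Rate Question:} If $\rho_n(f)=O(n^{-s})$, is $A_m(f)=O(m^{-s})$? In particular, does AFD converge as fast as the Fourier series in the Hardy--Sobolev spaces?
\medskip

The standard estimate for AFD is $A_m(f)\le M/\sqrt m$ for $f=\sum\gamma_ke_{b_k}$ with $\sum|\gamma_k|\le M$. It was proved in \cite{QW2} by the method of \cite{DT}, and it is also the rate obtained for the recent double AFD \cite{DAFD}. Lin and Qian obtain $O(m^{-\sigma})$ in the Hardy--Sobolev space of order $\sigma$, but for the non-adaptive Laguerre systems. The entropy method of \cite{SX} improves the exponent $1/2$ for certain precompact dictionaries, and $\{e_a\}$ is not precompact.

\medskip
\noindent{\bf The Pointwise Question:} Does $S_m\to f$ almost everywhere on $\partial\bD$ for every $f\in H^2$?
\medskip

For Fourier series this is Carleson's theorem \cite{Ca}. Mnatsakanyan \cite{Mn1,Mn2} proved maximal inequalities for TM systems under geometric restrictions on the parameters, and showed that no such inequality holds uniformly over all TM systems. The parameters of AFD are not subject to those restrictions. Greedy selection by itself is no guarantee either: an $L^2$ Fourier series summed in decreasing order of its coefficients can diverge almost everywhere \cite{Ko}.

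To our knowledge both questions have been open. We answer both affirmatively. In \S\ref{s2} we derive two inequalities for the AFD coefficients. In \S\ref{s3} we bound $A_m(f)$ in terms of the sequence $\rho_n(f)$ and show that the bound is sharp (Theorem \ref{rate} and Proposition \ref{sharp}). In \S\ref{s4} we prove
\[ \Big\|\sup_m|S_m|\Big\|\le C\|f\|\qquad\text{and}\qquad S_m\to f\ \text{ a.e.} \]
(Theorem \ref{ae}). The proof does not use Carleson's theorem. In \S\ref{s5} we show that the Rate Question has a negative answer for OGA (Theorem \ref{oga}). Conclusions are drawn in \S\ref{s6}.

\section{Energy of Blaschke Forms with a Given Mean-Frequency}\label{s2}

Let $\phi$ be a Blaschke product with zeros $b_1,\dots,b_n$. Its instantaneous frequency on the circle is a sum of Poisson kernels:
\begin{equation}\label{freq}
|\phi'(\zeta)|=\sum_{l=1}^n\frac{1-|b_l|^2}{|1-\bar b_l\zeta|^2},\qquad \frac1{2\pi}\int_0^{2\pi}|\phi'(e^{it})|\,dt=n.
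\end{equation}
So the degree $n$ is the mean-frequency of $\phi$ in the terminology of \cite{LQ}.

Let $P_+$ be the orthogonal projection of $L^2(\partial\bD)$ onto $H^2$, and put $T_\phi g=P_+(\bar\phi g)$. This is the adjoint of multiplication by $\phi$, so the operators $T_\phi$ are commuting contractions with $T_\phi T_\psi=T_{\phi\psi}$. The space $K_\phi=H^2\ominus\phi H^2=\ker T_\phi$ has dimension $n$ and is invariant under every $T_\psi$. Its elements are the $n$-Blaschke forms with parameters $b_1,\dots,b_n$. The projection onto it is $P_\phi g=g-\phi T_\phi g$. Hence
\[ \|g\|^2=\|P_\phi g\|^2+\|T_\phi g\|^2,\qquad \rho_n(f)=\inf_{\deg\phi=n}\|T_\phi f\|,\qquad f_{k+1}=T_{\tau_{a_k}}f_k. \]
Throughout, $dA$ is area measure normalized by $A(\bD)=1$.

Up to the value of the constant, the next lemma is dual to a Bernstein inequality of Pekarskii \cite{Pe1}. We give a short proof with weighted Hankel matrices, in the spirit of \cite{Peller}.

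\begin{lem}\label{key}
If $\deg\phi=n$ and $g\in H^2$, then $\|P_\phi g\|\le\pi\sqrt n\,\|g\|_*$.
\end{lem}

\begin{pf}
Let $q=\sum q_lz^l\in K_\phi$. The rows of the matrix $(q_{j+k})_{j,k\ge0}$ are the coefficient sequences of the functions $T_{z^j}q\in K_\phi$, so its rank is at most $n$. Define $\beta_j$ by $(1-z)^{-1/2}=\sum\beta_jz^j$. Then $\sum_{j+k=l}\beta_j\beta_k=1$, so the matrix $(\sqrt{\beta_j\beta_k}\,q_{j+k})$ has Hilbert--Schmidt norm $\|q\|$. Its singular value decomposition gives unit vectors $x_i,y_i\in\ell^2$ and numbers $s_i\ge0$ with
\[ \sqrt{\beta_j\beta_k}\,q_{j+k}=\sum_{i=1}^ns_ix_i(j)y_i(k),\qquad \sum_{i=1}^ns_i\le\sqrt n\,\|q\|. \]
Put $X_i=\sum_j\beta_j^{-1/2}x_i(j)z^j$ and $Y_i=\sum_j\beta_j^{-1/2}y_i(j)z^j$. Then
\[ (zq)'=\sum_{j,k}q_{j+k}z^{j+k}=\sum_{i=1}^ns_iX_iY_i. \]
Since
\[ \int_\bD\frac{|z|^{2j}\,dA}{\sqrt{1-|z|^2}}=\int_0^1\frac{t^j\,dt}{\sqrt{1-t}}\le\int_0^1\frac{t^{j-1/2}\,dt}{\sqrt{1-t}}=\pi\beta_j, \]
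the integrals of $|X_i|^2$ and $|Y_i|^2$ against $(1-|z|^2)^{-1/2}dA$ are at most $\pi$. By the Cauchy--Schwarz inequality,
\[ |\langle g,q\rangle|=\Big|\int_\bD g\,\overline{(zq)'}\,dA\Big|\le\|g\|_*\sum_is_i\int_\bD\frac{|X_iY_i|\,dA}{\sqrt{1-|z|^2}}\le\pi\sqrt n\,\|g\|_*\|q\|. \]
Take $q=P_\phi g$. \qed
\end{pf}

\begin{lem}\label{two}
For all $m,n\ge0$ and $k\ge1$,
\begin{align}
A_m(f)^2&\le\rho_n(f)^2+\pi^2n\,|c_{m+1}|^2,\label{gain}\\
\sum_{l=k}^{k+n-1}|c_l|^2&\le\pi^2n\,|c_k|^2.\label{A1}
\end{align}
\end{lem}

\begin{pf}
If $\deg\phi=n$, then $\|T_\phi f_{m+1}\|=\|T_{\phi_m}T_\phi f\|\le\|T_\phi f\|$. Lemma \ref{key} gives $\|P_\phi f_{m+1}\|^2\le\pi^2n|c_{m+1}|^2$. Adding the two energies and minimizing over $\phi$ proves (\ref{gain}). The left side of (\ref{A1}) is $\|P_\phi f_k\|^2$ for $\phi=\tau_{a_k}\cdots\tau_{a_{k+n-1}}$, so Lemma \ref{key} applies again. \qed
\end{pf}

We shall also use M\"obius invariance. The operator $U_wg=e_w\cdot(g\circ\tau_w)$ is unitary on $H^2$. If $b=\tau_w(a)$, then
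\begin{equation}\label{mob}
|\langle U_wg,e_a\rangle|=|\langle g,e_b\rangle|,\qquad T_{\tau_a}U_w=\kappa\,U_wT_{\tau_b}\quad\text{with }|\kappa|=1.
\end{equation}
The first relation is the identity $1-|b|^2=(1-|a|^2)|e_w(a)|^2$. The second follows by taking adjoints, because $\tau_b\circ\tau_w$ is a unimodular multiple of $\tau_a$. The last assertion of the next lemma is the double interpolation property of \cite{DAFD}.

\begin{lem}\label{crit}
Let $g\ne0$ and $|\langle g,e_a\rangle|=\|g\|_*$. Then $G=U_a^{-1}g/\langle g,e_a\rangle$ satisfies
\[ G(0)=1,\qquad |G(z)|\le(1-|z|^2)^{-1/2},\qquad G'(0)=0. \]
Moreover $T_{\tau_a}g$ vanishes at $a$.
\end{lem}

\begin{pf}
The first two relations follow from $U_a1=e_a$ and (\ref{mob}). They give $|G(z)|\le1+O(|z|^2)$, which forces $G'(0)=0$. Thus $T_zG$ vanishes at $0$, and (\ref{mob}) gives the last assertion. \qed
\end{pf}

\section{AFD and $n$-Best Approximation: Comparison of the Remainders}\label{s3}

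For a summable sequence $d_1,d_2,\dots\ge0$ and $t\ge0$, define
\[ D(t)=\inf\Big\{\sum_{l\ge1}d_le^{-x_l}\ :\ x_1\ge x_2\ge\dots\ge0,\ \sum_{l\ge1}x_l\le t\Big\}. \]
For non-increasing $d_l$ this is the reverse water-filling function of rate-distortion theory.

\begin{thm}\label{rate}
If $\rho_n(f)^2\le\sum_{l>n}d_l$ for all $n\ge0$, then
\[ A_m(f)^2\le D(m/\pi^2)\qquad\text{for all }m\ge0. \]
\end{thm}

\begin{pf}
Write $E_m=A_m(f)^2$, so that $|c_{m+1}|^2=E_m-E_{m+1}$. Let $0=u_0\le u_1\le\dots\le1$ with $\sum(1-u_l)<\infty$. Multiplying (\ref{gain}) by $u_{n+1}-u_n$ and summing over $n\ge0$ gives
\begin{equation}\label{avg}
E_m\le\sum_{l\ge1}d_lu_l+\pi^2(E_m-E_{m+1})\sum_{l\ge1}(1-u_l).
\end{equation}

We use induction on $m$. The case $m=0$ is the hypothesis with $n=0$. Let $(x_l)$ be admissible for $D((m+1)/\pi^2)$. By increasing $x_1$ we may assume $\sum x_l=(m+1)/\pi^2$. By continuity there is $h>0$ with $\sum\min(x_l,h)=\pi^{-2}$. The sequence $(x_l-h)_+$ is admissible for $D(m/\pi^2)$, so the induction hypothesis gives
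\begin{equation}\label{ind}
e^{-h}E_m\le\sum_ld_l\min(e^{-x_l},e^{-h}).
\end{equation}
For $l\ge1$ take $u_l=(e^{-x_l}-e^{-h})_+/(1-e^{-h})$. Then
\[ (1-e^{-h})(1-u_l)=1-e^{-\min(x_l,h)}\le\min(x_l,h). \]
Multiplying (\ref{avg}) by $1-e^{-h}$ and rearranging, we get
\[ E_{m+1}\le e^{-h}E_m+\sum_ld_l(e^{-x_l}-e^{-h})_+. \]
By (\ref{ind}) the right side is at most $\sum d_le^{-x_l}$. \qed
\end{pf}

\begin{cor}\label{cor}
Let $f=\sum\hat f(j)z^j\in H^2$ and $m,n\ge1$.
\begin{enumerate}
\item[(i)] For $s>0$ and $0<q\le\infty$, the sequence $(2^{sj}A_{2^j}(f))_j$ is in $\ell^q$ if and only if $(2^{sj}\rho_{2^j}(f))_j$ is. In particular,
\[ A_m(f)=O(m^{-s})\quad\Longleftrightarrow\quad\rho_n(f)=O(n^{-s}). \]
\item[(ii)] For every $\sigma>0$,
\[ A_m(f)\le\Big(\frac{2\pi^2\sigma}m\Big)^\sigma\Big(\sum_{j\ge0}(j+1)^{2\sigma}|\hat f(j)|^2\Big)^{1/2}. \]
\item[(iii)] $A_m(f)^2\le\rho_n(f)^2+e^{-m/(\pi^2n)}\big(\|f\|^2-\rho_n(f)^2\big)$.
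\end{enumerate}
\end{cor}

\begin{pf}
For $p>0$ put $N=m/(\pi^2p)$ and $x_l=p\log^+(N/l)$. Then $\sum x_l\le p\int_0^N\log(N/t)\,dt=m/\pi^2$, so
\begin{equation}\label{power}
A_m(f)^2\le\sum_ld_l\min(1,\pi^2pl/m)^p.
\end{equation}
The choice $d_l=|\hat f(l-1)|^2$, $p=2\sigma$ gives (ii).

Now take $d_l=\rho_{l-1}(f)^2-\rho_l(f)^2$ and $p>2s$. Grouping (\ref{power}) dyadically gives
\[ 2^{2sj}A_{2^j}(f)^2\le C_p\sum_{i=0}^j2^{-(p-2s)(j-i)}\,2^{2si}\rho_{2^i-1}(f)^2. \]
Convolution with a decaying geometric sequence is bounded on $\ell^{q/2}$. This proves one implication in (i), and the other follows from $\rho_m\le A_m$. For (iii), keep these $d_l$ and take $x_l=m/(\pi^2n)$ for $l\le n$ and $x_l=0$ for $l>n$. \qed
\end{pf}

By (iii), AFD converges geometrically for rational $f$. If $f$ is holomorphic on $\overline{\bD}$, then $\rho_n(f)$ decays geometrically, and $n\approx\sqrt m$ gives $A_m(f)=O(e^{-c\sqrt m})$ with $c=c(f)>0$. An estimate of the form (iii) is familiar from approximately submodular maximization \cite{DK}. In that language, (\ref{gain}) plays the role of a submodularity ratio $\pi^{-2}$, which holds however close the kernels are to each other.

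\begin{remark}
Let $s>0$ and $1/q=s+1/2$. Pekarskii \cite{Pe2} proved that $(2^{sj}\rho_{2^j}(f))\in\ell^q$ if and only if $f$ belongs to the analytic Besov space $B^s_{q,q}$. By (i), these spaces are also characterized by the AFD errors.
\end{remark}

\begin{remark}
The proofs of (\ref{gain}) and Theorem \ref{rate} use only that $f_{k+1}=T_{\theta_k}f_k$ with $\theta_k$ inner, and that $\|f_k\|^2-\|f_{k+1}\|^2\ge\|f_k\|_*^2$. So Theorem \ref{rate} also holds, with $m$ counting steps, for double AFD \cite{DAFD} and for unwinding AFD, in which the inner factor is removed before each maximal selection.
\end{remark}

Theorem \ref{rate} is sharp in the following sense.

\begin{prop}\label{sharp}
Let $d_1\ge d_2\ge\dots\ge0$ be summable with $d_1>0$, and let $m\ge1$. There is a rational $f\in H^2$ such that $\rho_{2n}(f)^2\le\sum_{l>n}d_l$ for all $n\ge0$, and $A_m(f)^2\ge\frac12D(2m)$ for every run of AFD.
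\end{prop}

\begin{pf}
First let $p=\alpha+\beta z$ with $|\alpha|\le|\beta|$. Then
\[ \|p\|_*^2\le\max_{0\le r\le1}\frac{(1-r^2)(1+r)^2}2\,\|p\|^2=\frac{27}{32}\|p\|^2. \]
So an AFD step keeps at least the fraction $5/32>e^{-2}$ of the energy of $p$. If $b$ is the selected point, the new remainder is
\begin{equation}\label{lin}
T_{\tau_b}p=-\bar b\,p+(1-|b|^2)\beta.
\end{equation}
It vanishes at $b$ by Lemma \ref{crit}, so it is a polynomial of the same kind.

Fix $L$ with $\sum_{l>L}d_l<\frac14D(2m)$, and distinct points $\zeta_1,\dots,\zeta_L\in\partial\bD$. Put
\[ w_l=r\zeta_l,\qquad f^{(r)}=\sum_{l\le L}\sqrt{d_l}\,U_{w_l}z. \]
As $r\to1$, the $L^1$ norm of $e_{w_l}e_{w_{l'}}$ tends to $0$ for $l\ne l'$. Hence the spaces $U_{w_l}\operatorname{span}\{1,z\}$ are asymptotically orthogonal, and
\[ \rho_{2n}(f^{(r)})^2\le(1+o(1))\sum_{l>n}d_l\quad\text{uniformly in }n. \]

Take any sequence $r\to1$ and any corresponding runs of AFD. By (\ref{mob}) the reduced remainders have the form $\sum_lU_{w_l}p_{k,l}$. Here $p_{1,l}=\sqrt{d_l}\,z$, and up to a unimodular factor $p_{k+1,l}$ is obtained from $p_{k,l}$ by (\ref{lin}) with $b=b_{k,l}=\tau_{w_l}(a_k)$. Pass to a subsequence along which these polynomials, factors and points converge for $k\le m+1$, and keep the notation for the limits.

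The hyperbolic distances between the $w_l$ tend to infinity, so for each $k$ at most one $l$ has $|b_{k,l}|<1$. By (\ref{lin}), the other components are only multiplied by unimodular constants. For the exceptional $l$, compare $a_k$ with the competitor $\tau_{w_l}^{-1}(b)$, where $b\in\bD$ is fixed. By (\ref{mob}), the other components contribute $o(1)$ to both inner products. In the limit,
\[ |\langle p_{k,l},e_{b_{k,l}}\rangle|\ge|\langle p_{k,l},e_b\rangle|. \]
So this component undergoes an AFD step. If the $l$-th component undergoes $m_l$ steps, then $\sum m_l\le m$, and along the subsequence
\[ \lim A_m(f^{(r)})^2=\sum_{l\le L}\|p_{m+1,l}\|^2\ge\sum_{l\le L}d_le^{-2m_l}\ge\tfrac34D(2m). \]
The last inequality holds because sorting the $m_l$ in decreasing order cannot increase the sum. Therefore $f=0.9\,f^{(r)}$ has the required properties when $r$ is close to $1$. \qed
\end{pf}

\section{Behaviour of AFD on the Unit Circle}\label{s4}

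In this section $C$ and $c$ denote positive absolute constants, and $\mathcal M$ is the Hardy--Littlewood maximal operator on $\partial\bD$. For $0<\ell\le1$ and $\zeta\in\partial\bD$ we have
\begin{equation}\label{inside}
|g((1-\ell)\zeta)|\le\|g\|_*\,\ell^{-1/2}.
\end{equation}
Since $\|f_k\|_*=|c_k|$, maximal selection makes the reduced remainders small inside the disc. On the circle $|f-S_{k-1}|=|f_k|$. It therefore remains to control the radial increments
\[ \Delta_\ell g(\zeta)=g(\zeta)-g((1-\ell)\zeta). \]
The idea of matching a scale $\ell$ to a coefficient threshold comes from Tao's work on wavelet thresholding \cite{Tao}. Cauchy--Green representations were used for inequalities on rational functions by Dyn'kin \cite{Dy}.

For a non-constant finite Blaschke product $\phi$, put
\[ W_\phi=1+\big(\mathcal M(|\phi'|^{3/4})\big)^{2/3}\quad\text{on }\partial\bD. \]
By (\ref{freq}) and the boundedness of $\mathcal M$ on $L^{4/3}$,
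\begin{equation}\label{W}
\|W_\phi\|^2\le C\deg\phi,\qquad\text{and}\qquad W_\phi\le W_\psi\ \text{ if $\phi$ divides $\psi$}.
\end{equation}

\begin{lem}\label{comm}
Let $g\in H^2$. For almost every $\zeta$, and for all $\ell\in(0,1]$,
\begin{equation}\label{com}
\big|\Delta_\ell(T_\phi g)(\zeta)-\overline{\phi(\zeta)}\,\Delta_\ell g(\zeta)\big|\le C\|g\|_*\,\ell^{1/4}\,W_\phi(\zeta)^{3/2}.
\end{equation}
If $\|g\|_*\le\lambda$ and $\|T_\phi g\|_*\le\lambda$, then
\begin{equation}\label{jump}
|g|\le|T_\phi g|+C\lambda W_\phi\quad\text{a.e. on }\partial\bD.
\end{equation}
\end{lem}

\begin{pf}
The dilates $g_r(z)=g(rz)$ satisfy $\|g_r\|_*\le\|g\|_*$. As $r\to1$, we have $g_r\to g$ and $T_\phi g_r\to T_\phi g$ in $H^2$, hence everywhere in $\bD$ and, along a subsequence, almost everywhere on $\partial\bD$. So it suffices to prove (\ref{com}) for $g$ holomorphic on $\overline{\bD}$.

The Cauchy--Green formula for $\bar\phi g$ reads
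\[ T_\phi g(z)=\overline{\phi(z)}\,g(z)+\int_\bD\frac{g(w)\overline{\phi'(w)}}{w-z}\,dA(w). \]
By continuity it holds for all $z\in\overline{\bD}$. With $z=(1-\ell)\zeta$, the expression to be estimated is therefore
\begin{equation}\label{split}
g(z)\big(\overline{\phi(\zeta)}-\overline{\phi(z)}\big)+\int_\bD\frac{(\zeta-z)\,g(w)\overline{\phi'(w)}}{(w-\zeta)(w-z)}\,dA(w).
\end{equation}

Let $w=(1-s)\xi$ with $|\xi|=1$ and $0<s\le1$. The Schwarz--Pick lemma gives $|\phi'(w)|\le1/s$. Also $|\phi'(w)|\le\sum_l|\tau_{b_l}'(w)|\le4|\phi'(\xi)|$, by (\ref{freq}) and the inequality $|1-\bar b\xi|\le2|1-\bar bw|$. Combining the two bounds,
\begin{equation}\label{der}
|\phi'((1-s)\xi)|\le Cs^{-1/4}|\phi'(\xi)|^{3/4}.
\end{equation}
Integration along the radius gives $|\phi(\zeta)-\phi(z)|\le C\ell^{3/4}|\phi'(\zeta)|^{3/4}$. Together with (\ref{inside}), this bounds the first term of (\ref{split}) as required.

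In the second term write $w=(1-s)e^{ix}\zeta$ with $|x|\le\pi$. Then $dA=\pi^{-1}(1-s)\,ds\,dx$, and
\[ |w-\zeta|\ge c\,(s+|x|),\qquad |w-z|\ge c\,(1-s)(|s-\ell|+|x|). \]
By (\ref{inside}) and (\ref{der}), the second term has modulus at most
\[ C\|g\|_*\int_{-\pi}^\pi Q_\ell(x)\,|\phi'(e^{ix}\zeta)|^{3/4}\,dx,\qquad Q_\ell(x)=\int_0^\infty\frac{\ell\,s^{-3/4}\,ds}{(s+|x|)(|s-\ell|+|x|)}. \]
The kernel $Q_\ell$ is even and decreases in $|x|$. By scaling, $\int_{\mathbb R}Q_\ell=\ell^{1/4}\int_{\mathbb R}Q_1$. The last integral is finite, because
\[ \int_0^\infty\frac{dx}{(s+x)(|s-1|+x)} \]
has only logarithmic singularities, at $s=0$ and $s=1$, and is $O(1/s)$ at infinity. So the second term is at most $C\|g\|_*\ell^{1/4}\mathcal M(|\phi'|^{3/4})(\zeta)$. This proves (\ref{com}).

Finally, under the hypothesis of (\ref{jump}), the estimates (\ref{inside}) and (\ref{com}) give
\[ |g(\zeta)|\le|T_\phi g(\zeta)|+2\lambda\ell^{-1/2}+C\lambda\ell^{1/4}W_\phi(\zeta)^{3/2}. \]
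Take $\ell=W_\phi(\zeta)^{-2}$. \qed
\end{pf}

The sequence $|c_k|$ need not decrease, so we cut it at its successive dyadic lows. Normalize $\|f\|=1$. For $j\ge0$ let $k_j$ be the first index $k$ with $|c_k|\le2^{-j}$; thus $k_0=1$. For $0\le i\le j$ put
\[ I_j=\{k:k_j\le k<k_{j+1}\},\qquad I_{j,i}=\{k\in I_j:|c_k|>2^{-i-1}\}, \]
and let $\varepsilon_j=\sum_{k\in I_j}|c_k|^2$. These sets may be empty. We have $I_{j,j}=I_j$ and $\sum\varepsilon_j\le1$. If $f_k\ne0$, then $c_1,\dots,c_k$ are all non-zero, so $k$ lies in exactly one $I_j$.

The next lemma shows that large coefficients are rare within a block. It is a one-sided form of Gehring's argument \cite{Ge}.

\begin{lem}\label{rare}
For $0\le i\le j$ we have $4^{-i}\,\#I_{j,i}\le C\,4^{-(j-i)/19}\,\varepsilon_j$.
\end{lem}

\begin{pf}
For $i\ge j-1$ this follows from $4^{-i-1}\#I_{j,i}\le\varepsilon_j$. For the other $i$, define
\[ N(t)=\#\{k\in I_j:|c_k|^2>t\},\qquad J(t)=\sum_{k\in I_j}(|c_k|^2-t)_+. \]
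Let $t\ge4^{-j}$. The index $k_j$ is not counted by $N(t)$. So every maximal run of $n$ consecutive counted indices is immediately preceded by an index $k$ with $|c_k|^2\le t$. By (\ref{A1}), the energy of that run is at most $\pi^2(n+1)t\le20nt$. Summing over the runs gives $J(t)\le19\,tN(t)$.

The function $J$ is continuous and piecewise linear, with $J'=-N$ except at finitely many points. Hence $t^{1/19}J(t)$ is non-increasing for $t\ge4^{-j}$, and
\[ tN(2t)\le J(t)\le(4^{-j}/t)^{1/19}\varepsilon_j. \]
Take $t=4^{-i}/8$, which is at least $4^{-j}$ when $i\le j-2$. \qed
\end{pf}

\begin{thm}\label{ae}
There is an absolute constant $C$ such that, for every $f\in H^2$ and every run of AFD,
\[ \Big\|\sup_{m\ge1}|S_m|\Big\|\le C\|f\|, \]
and $S_m(\zeta)\to f(\zeta)$ for almost every $\zeta\in\partial\bD$.
\end{thm}

\begin{pf}
Let $\|f\|=1$. We must show that $\|\sup_k|f_k|\|\le C$ and that $f_k\to0$ almost everywhere. Lemma \ref{comm} will be applied countably many times, so one null set contains all exceptional points.

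\emph{Step 1: a square summable majorant.} If $I_{j,i}\neq\emptyset$, put
\[ \psi_{j,i}=\prod_{k\in I_{j,i}}\tau_{a_k},\qquad V_{j,i}=2^{-i}W_{\psi_{j,i}}. \]
Otherwise put $V_{j,i}=0$. Let $V_j=\sum_{i=0}^jV_{j,i}$ and $V=(\sum_jV_j^2)^{1/2}$. By (\ref{W}) and Lemma \ref{rare},
\[ \|V_j\|\le C\sum_{i=0}^j2^{-(j-i)/19}\sqrt{\varepsilon_j}\le C\sqrt{\varepsilon_j}. \]
Hence $\|V\|\le C$, and $V_j\to0$ almost everywhere.

\emph{Step 2: the remainders inside a block.} We claim that
\begin{equation}\label{block}
|f_k|\le|f_{k_{j+1}}|+CV_j\quad\text{a.e., for all }k\in I_j.
\end{equation}
For $0\le i\le j+1$ let $l_i$ be the first index $l\ge k$ with $|c_l|\le2^{-i}$. Then
\[ k=l_0\le l_1\le\dots\le l_{j+1}=k_{j+1}. \]
Suppose $l_i<l_{i+1}$. All indices $l$ with $l_i\le l<l_{i+1}$ belong to $I_{j,i}$, so $f_{l_{i+1}}=T_\phi f_{l_i}$ for a divisor $\phi$ of $\psi_{j,i}$. By maximal selection, both $\|f_{l_i}\|_*$ and $\|f_{l_{i+1}}\|_*$ are at most $2^{-i}$. Now (\ref{jump}) and (\ref{W}) give $|f_{l_i}|\le|f_{l_{i+1}}|+CV_{j,i}$. This is trivially true when $l_i=l_{i+1}$. Summing over $i$ proves (\ref{block}).

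\emph{Step 3: the remainders at the ends of the blocks.} Put $F_j=f_{k_j}$. Then $F_0=f$ and $\|F_j\|_*\le2^{-j}$. If $I_i$ is empty, then $F_{i+1}=F_i$. Otherwise $F_{i+1}=T_{\psi_{i,i}}F_i$ and $W_{\psi_{i,i}}\le2^iV_i$. Since $|\psi_{i,i}|=1$ on the circle, iterating (\ref{com}) gives
\[ |\Delta_\ell F_j(\zeta)|\le|\Delta_\ell f(\zeta)|+C\ell^{1/4}\sum_{i<j}2^{i/2}V_i(\zeta)^{3/2}. \]
For $\alpha\ge2^{-j}$ take $\ell=4^{-j}\alpha^{-2}$. By (\ref{inside}), $|F_j((1-\ell)\zeta)|\le\alpha$. So for almost every $\zeta$, all $j$ and all such $\alpha$,
\begin{equation}\label{ends}
|F_j(\zeta)|\le\alpha+|\Delta_\ell f(\zeta)|+C\alpha^{-1/2}\sum_{i<j}2^{-(j-i)/2}V_i(\zeta)^{3/2}.
\end{equation}

\emph{Step 4: conclusion.} Let $f^*$ be the radial maximal function of $f$, so that $\|f^*\|\le C$. Taking $\alpha=1+V(\zeta)$ in (\ref{ends}) and using (\ref{block}), we obtain
\[ \sup_k|f_k|\le2f^*+C(1+V)\quad\text{a.e.} \]
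This proves the maximal inequality.

Now let $\zeta$ be a non-exceptional point at which $f$ has its radial limit and $V_j(\zeta)\to0$. Fix $\alpha>0$ and let $j\to\infty$ in (\ref{ends}). Then $\ell\to0$, and the last two terms tend to $0$. So $\limsup_j|F_j(\zeta)|\le\alpha$ for every $\alpha>0$, that is, $F_j(\zeta)\to0$. Each block is finite, so (\ref{block}) gives $f_k(\zeta)\to0$. \qed
\end{pf}

\begin{remark}
A real signal $g\in L^2(\partial\bD)$ equals $2\operatorname{Re}P_+g-\hat g(0)$. So the AFD reconstruction of every real signal of finite energy converges to it almost everywhere.
\end{remark}

\section{OGA with the Szeg\"o Dictionary: Separation and Saturation}\label{s5}

In this section $a_1,a_2,\dots$ denote the parameters selected by OGA, and $\phi_m=\tau_{a_1}\cdots\tau_{a_m}$. Thus $h_1=f$, $|\langle h_m,e_{a_m}\rangle|=\|h_m\|_*$, and $h_{m+1}=f-p_m$, where $p_m$ is the projection of $f$ onto $\operatorname{span}\{e_{a_1},\dots,e_{a_m}\}$. We write $O_m(f)=\|h_{m+1}\|$ and say that OGA \emph{stops} if $O_m(f)=0$ for some $m$. Unlike AFD, this algorithm can never return close to an earlier parameter.

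\begin{lem}\label{sep}
Suppose that OGA does not stop. Then
\[ |\tau_{a_j}(a_i)|^2\ge\frac2{3\sqrt3}\qquad(i\ne j). \]
For every compact set $L\subset\bD$ containing none of the $a_k$, there is $c_L>0$ such that $|\phi_m|\ge c_L\,m^{-15/4}$ on $L$ for all $m\ge1$.
\end{lem}

\begin{pf}
Let $i<j$, and apply Lemma \ref{crit} to $h_j$ and $a_j$. Since $h_j(a_i)=0$, the function $G$ vanishes at $b=\tau_{a_j}(a_i)$. Put $R=\sqrt{2/3}$. We may assume $|b|<R$. The function $z\mapsto\tau_{1/\sqrt3}\big(G(Rz)/\sqrt3\big)$ maps $\bD$ into $\bD$ and has at least a double zero at $0$. The Schwarz lemma at $z=b/R$ gives $1/\sqrt3\le|b|^2/R^2$, which is the first assertion.

Let $\eta^2=2/17$. Since
\[ \Big(\frac{2\eta}{1+\eta^2}\Big)^2=\frac{136}{361}<\frac2{3\sqrt3}, \]
the discs $D_k=\{w:|\tau_{a_k}(w)|<\eta\}$ are disjoint. For the invariant measure $d\mu=(1-|w|^2)^{-2}dA$, each has measure $\omega=\eta^2/(1-\eta^2)=2/15$.

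Fix $z\in L$ and put $u(w)=\log|\tau_z(w)|^{-2}$, so that $\log|\phi_m(z)|^{-2}=\sum_{k\le m}u(a_k)$. If $z\notin D_k$, the mean value property gives $u(a_k)=\omega^{-1}\int_{D_k}u\,d\mu$. The decreasing rearrangement of $u$ with respect to $\mu$ is $\log(1+1/t)$. So these terms add up to at most
\[ \frac1\omega\int_0^{m\omega}\log(1+1/t)\,dt\le\frac{15}2\big(1+\log(1+m\omega)\big). \]
At most one $D_k$ contains $z$. Its term is bounded in terms of $L$, because the $a_k$ do not accumulate in $\bD$ and so have positive distance from $L$. \qed
\end{pf}

\begin{thm}\label{oga}
Let $f$ be holomorphic in a neighbourhood of $\overline{\bD}$. Then either OGA stops, or $O_m(f)>m^{-4}$ for all sufficiently large $m$.
\end{thm}

\begin{pf}
Suppose that OGA does not stop and that $O_m(f)\le m^{-4}$ along an infinite sequence of $m$. Put $\check g(z)=z^{-1}\overline{g(1/\bar z)}$, so that $\check k_a=1/(z-a)$. For some $r_0\in(0,1)$, the function $\check f$ is holomorphic on $|z|\ge r_0$ and vanishes at infinity. The function $\phi_m\check p_m$ is holomorphic on $\overline{\bD}$ and has norm $\|p_m\|\le\|f\|$.

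Hence $H_m=\phi_m(\check f-\check p_m)$ is holomorphic on $r_0\le|z|\le1$. Its $L^2$ mean is $O_m(f)$ on $|z|=1$, and is bounded independently of $m$ on $|z|=r_0$. Choose $\theta\in(15/16,1)$ such that the circle $|z|=r:=r_0^{1-\theta}$ contains no $a_k$. By H\"older's inequality for the Laurent coefficients, the $L^2$ mean of $H_m$ on this circle is $O(O_m(f)^\theta)$. By Lemma \ref{sep}, along our sequence,
\[ \|\check f-\check p_m\|_{L^2(|z|=r)}=O(m^{15/4-4\theta})\to0. \]

Now project onto the negative powers of $z$ in $L^2(|z|=r)$. This fixes $\check f$. It maps $\check p_m$ into the span of the finitely many functions $1/(z-a_k)$ with $|a_k|<r$. That span is closed, so it contains $\check f$. Thus $f$ is a linear combination of finitely many selected kernels, and OGA stops. This is a contradiction. \qed
\end{pf}

\begin{example}
Let $f(z)=z$, or let $f(z)=(2-z)^{-2}$, the function used in \cite{LQ} to motivate multiple kernels. In both cases $\rho_2(f)=0$, and $f$ is not a finite combination of Szeg\"o kernels. Corollary \ref{cor}(iii) and Theorem \ref{oga} give
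\[ A_m(f)\le e^{-m/(4\pi^2)}\|f\|\ \text{ for all }m,\qquad O_m(f)>m^{-4}\ \text{ for all large }m. \]
\end{example}

\section{Conclusion}\label{s6}

AFD shares two basic properties of the Fourier series: it converges almost everywhere for every signal of finite energy, and it has the rate $O(m^{-\sigma})$ in every Hardy--Sobolev space. It also attains all algebraic rates of best rational approximation. The first two comparisons in the ordering of Lin and Qian are therefore of different kinds. On the scale of algebraic rates $n$-Best and POAFD are equivalent, while POAFD can converge geometrically where OGA converges no faster than a fixed power.

We do not claim that the constant $\pi^2$ or the exponent $4$ is optimal. Our methods give no lower bound for GA. Nor do they cover POAFD over the complete Szeg\"o dictionary of \cite{LQ}, whose selected spans need not be invariant under the backward shift.

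\begin{thebibliography}{99}
\bibitem{Ca} L. Carleson, On convergence and growth of partial sums of Fourier series, Acta Math. 116 (1966) 135--157.
\bibitem{DK} A. Das, D. Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, Proc. ICML, 2011.
\bibitem{DT} R. DeVore, V. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996) 173--187.
\bibitem{Dy} E. Dyn'kin, Inequalities for rational functions, J. Approx. Theory 91 (1997) 349--367.
\bibitem{Ge} F. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, Acta Math. 130 (1973) 265--277.
\bibitem{Ko} T. K\"orner, Divergence of decreasing rearranged Fourier series, Ann. of Math. 144 (1996) 167--180.
\bibitem{LQ} C. Lin, T. Qian, Frequency analysis with multiple kernels and complete dictionary, arXiv:2311.12798.
\bibitem{Mn1} G. Mnatsakanyan, On almost everywhere convergence of Malmquist--Takenaka series, arXiv:2105.09552.
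\bibitem{Mn2} G. Mnatsakanyan, Almost everywhere convergence of a wavelet-type Malmquist--Takenaka series, arXiv:2404.13296.
\bibitem{Pe1} A. Pekarskii, Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation, Mat. Sb. 124 (1984) 571--588.
\bibitem{Pe2} A. Pekarskii, Classes of analytic functions determined by best rational approximations in $H_p$, Mat. Sb. 127 (1985) 3--20.
\bibitem{Peller} V. Peller, Hankel Operators and Their Applications, Springer, 2003.
\bibitem{QW} T. Qian, Y. Wang, Adaptive Fourier series---a variation of greedy algorithm, Adv. Comput. Math. 34 (2011) 279--293.
\bibitem{QW2} T. Qian, Y. Wang, Remarks on adaptive Fourier decomposition, Int. J. Wavelets Multiresolut. Inf. Process. 11 (2013).
\bibitem{DAFD} T. Qian, Y. Wu, W. Qu, Y. Wang, Selecting the optimal parameters results in double interpolation: Double AFD, arXiv:2604.23358.
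\bibitem{SX} J. Siegel, J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, IEEE Trans. Inform. Theory 68 (2022) 3354--3361.
\bibitem{Tao} T. Tao, On the almost everywhere convergence of wavelet summation methods, Appl. Comput. Harmon. Anal. 3 (1996) 384--387.
\end{thebibliography}

\end{document}
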